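# $(1+\epsilon)$-Optimal Diagonally Dominant Approximation of Sparse, Well-Approximable Matrices in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a symmetric positive semidefinite $n$-by-$n$ matrix that is nonsingular or whose null space consists of the constant vectors. Let $\kappa_*$ be the smallest generalized condition number of $A$ and a symmetric diagonally dominant matrix. The method of Avron, Chen, Shklarski, and Toledo comes within a factor $n^2/2$ of $\kappa_*$ in cubic time. The fastest published method we know of that comes within a factor $1+\epsilon$ takes $\tilde O(\kappa_*^2n^2)$ time. We give a randomized algorithm that comes within a factor $1+\epsilon$ in
$$\tilde O\big(\kappa_*^{3/2}\operatorname{nnz}(A)+\kappa_*\,n^{2-\epsilon/8}\big)$$
operations in exact arithmetic. The hidden factors are polynomial in $1/\epsilon$, in $\log n$, and in the logarithm of a given bound on the condition number of $A$. More generally, for $1\le\gamma\le\ln^3n$, a factor $(1+\epsilon)\gamma$ is attained with exponent $1+\gamma^{-1/3}$ in place of $2-\epsilon/8$. We also show that, under the randomized hitting set conjecture, no algorithm attains the factor $1+\epsilon$ in time $\operatorname{nnz}(A)^{2-\Omega(1)}$ times a polynomial in $1/\epsilon$ and the condition number.

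**Key words.** support preconditioners, diagonally dominant matrices, locality-sensitive hashing, fine-grained complexity

**AMS subject classifications.** 65F08, 65Y20, 68W20

## 1. Introduction

A symmetric diagonally dominant (SDD) system can be solved in nearly linear time [21], so an SDD matrix that is spectrally close to $A$ makes a good preconditioner for $A$. This paper studies the cost of finding the closest one. Distance is measured by the generalized condition number $\kappa(A,L)$, and $\kappa_*(A)$ denotes its minimum over SDD matrices $L$. An algorithm has *ratio* $\gamma$ if its output satisfies $\kappa(A,L)\le\gamma\kappa_*(A)$.

The problem arose in finite elements. Haase, Langer, Reitzinger, and Schicho approximated element matrices by numerical optimization [9]. Boman, Hendrickson, and Vavasis built approximations from the geometry of the mesh [7].

Avron, Chen, Shklarski, and Toledo gave an algebraic method with a guaranteed ratio [5]. They reduce the problem to column scaling and apply a theorem of van der Sluis [23], obtaining ratio $n^2/2$ in $O(n^3)$ operations. They also report Vavasis's observation that the optimum can be found by semidefinite programming. One of their open problems asks for a reliable and inexpensive estimate of $\kappa_*$ for large matrices.

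The strongest published result that we know of is due to Jambulapati, Li, Musco, Shiragur, Sidford, and Tian [12, Theorem 3]. For approximation by Laplacians they obtain ratio $1+\epsilon$ in $\tilde O(\kappa_*^2n^2)$ time, where the hidden logarithms involve the range of the optimal weights. Their algorithm keeps a variable for every pair of indices, so it takes quadratic time even on sparse inputs. Jambulapati, Li, and Tian [14, Theorem 2] avoid this cost when $A$ is itself a Laplacian that is accessible through matrix-vector products. Their time is $n^{1+o(1)}$, but their approximation loses a factor $n^{o(1)}$.

We make two contributions. The first is an algorithm with ratio $1+\epsilon$ that does not enumerate the pairs. For every fixed $\epsilon$ it takes $n^{2-\Omega(\epsilon)}$ operations, provided that $\operatorname{nnz}(A)/n$, $\kappa_*$, and the logarithm of the given condition-number bound are $n^{o(1)}$. It also lowers the exponent of $\kappa_*$ from $2$ to $3/2$, and it returns an estimate of $\kappa_*$ of the same quality as the approximation.

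The algorithm can be applied to an assembled stiffness matrix. Its output is then within a factor $1+\epsilon$ of every element-by-element SDD approximation, and it may use edges that are not in the mesh. Unlike that of [5], its cost grows with $\kappa_*$, and it is not meant for small element matrices.

The second contribution is a conditional lower bound. If the running time is to be polynomial in $1/\epsilon$ and in the condition number, then the saving in the exponent cannot be independent of $\epsilon$, even for explicit sparse matrices.

Several ingredients are borrowed. Reducing a two-sided approximation to one-sided packing steps inside a homotopy follows [16, 12], and comparing the gradients of two potentials follows Young [24]. Trace-power potentials are used in the same way in [3, 16]. Viewing gradients as distances and hashing them into implicit dense graphs is the idea of [14]. Our hash combines a near-neighbor test [11, 18] with a far-neighbor test [10], in the spirit of [4]. The pruning step adapts the spectral filters of robust statistics (see [13]), and the lower bound follows the outline of Rohatgi's bound for earth mover distance [19]. What we add is a way to prune an implicit graph by random partitions, arranged so that its losses affect the running time and not the ratio, and an encoding of geometric matching as SDD approximation.

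Section 2 states the results and collects tools. Section 3 shows how to find one sparse update, and section 4 combines updates into an approximation. Section 5 proves the lower bound, and section 6 lists open problems.

## 2. Nearly optimal approximations and their cost

### 2.1. Defining the problem

Throughout, $n\ge4$, and $A$ is a symmetric positive semidefinite $n$-by-$n$ matrix. Its null space $\mathbb S$ is either $\{0\}$ or the span of the constant vector. We are given $0<\alpha\le\beta$ such that the nonzero eigenvalues of $A$ lie in $[\alpha,\beta]$. Inverses, determinants, and eigenvalues of $n$-by-$n$ matrices are taken on $\mathbb S^\perp$. We write $A\preceq B$ when $B-A$ is positive semidefinite.

**Definition 2.1.** *For a positive semidefinite $L$ with null space $\mathbb S$, let $\kappa(A,L)$ be the ratio of the extreme eigenvalues of $A^{-1}L$. Let $\kappa_*=\kappa_*(A)$ be its minimum over all SDD matrices $L$ with null space $\mathbb S$.*

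Thus $\kappa_*\le t$ if and only if $A\preceq L\preceq tA$ for some SDD matrix $L$. By [5, Lemma 2.12], $\kappa_*\le\beta/\alpha$.

We count operations in exact real arithmetic, with elementary functions and random sampling at unit cost. The notation $\tilde O$ hides factors polynomial in $1/\epsilon$ and $\log(nt\beta/(\alpha\delta))$, with $t$ omitted when it is not an input.

**Theorem 2.2.** *Let $1\le\gamma\le\ln^3n$, $0<\epsilon\le1$, and $0<\delta\le1/2$, and put $\rho=\gamma^{-1/3}$. There are randomized algorithms that access $A$ only through matrix-vector products and satisfy the following with probability at least $1-\delta$.*

1. *Given $t\ge1$, the first algorithm either returns an SDD matrix $L$ with $\tilde O(n)$ nonzeros and*
$$A\preceq L\preceq(1+\epsilon)\gamma t\,A,$$
*or correctly reports that $\kappa_*>t$. It uses $\tilde O(t^{3/2})$ products with $A$ and $\tilde O(t^{3/2}n+t\,n^{1+\rho})$ other operations.*
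2. *The second returns an SDD matrix $L$ with $\tilde O(n)$ nonzeros and a number $\hat\kappa$ such that*
$$\kappa_*\le\kappa(A,L)\le\hat\kappa\le(1+\epsilon)\gamma\kappa_*.$$
*Its cost is that of part 1 with $t=\kappa_*$.*

**Corollary 2.3.** *Given the nonzeros of $A$ and $0<\epsilon\le1$, ratio $1+\epsilon$ is attained with probability at least $1-\delta$ in $\tilde O(\kappa_*^{3/2}\operatorname{nnz}(A)+\kappa_*n^{2-\epsilon/8})$ operations.*

*Proof.* Apply part 2 with $\gamma=1+\epsilon/2$ and accuracy $\epsilon/3$. We have $(1+\epsilon/2)(1+\epsilon/3)\le1+\epsilon$, and $(1+x)^{-1/3}\le1-x/4$ on $[0,1/2]$. ∎

The lower bound assumes the *hitting set conjecture* [1] for bounded-error randomized algorithms. The input consists of two lists of $N$ vectors in $\{0,1\}^{d_0}$, with $d_0\le c\log N$. The question is whether every vector of the first list is orthogonal to some vector of the second. The conjecture says that there is no $\delta_0>0$ such that, for every constant $c$, this can be decided in $O(N^{2-\delta_0})$ time.

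**Theorem 2.4.** *Assume this conjecture, and let $\delta_0>0$ and $c_0$ be constants. No randomized algorithm, given the nonzeros of $A$ and the numbers $\alpha,\beta,\epsilon$, lists with probability $2/3$ the nonzeros of an SDD matrix $L$ with $\kappa(A,L)\le(1+\epsilon)\kappa_*$ in time*
$$O\Big(\operatorname{nnz}(A)^{2-\delta_0}\big(\beta/(\alpha\epsilon)\big)^{c_0}\Big).$$

The proof uses values of $\epsilon$ that are small negative powers of $n$. It does not give hardness for a fixed $\epsilon$.

### 2.2. From matrices to edges

If $A$ is singular, let $V$ consist of the columns of the identity. Otherwise let $V$ consist of these columns and their negatives. We call the members of $V$ *nodes*. An *edge* is an ordered pair $f=(u,v)$ of distinct nodes, and its vector is $b_f=u-v\in\mathbb S^\perp$. There are at most $4n^2$ edges, and $2\le\|b_f\|^2\le4$.

For weights $w\ge0$, the matrix
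$$\mathcal L(w)=\sum_fw_fb_fb_f^T$$
is SDD. Every SDD matrix with null space $\mathbb S$ has this form [5, section 2.5]. We store SDD matrices as lists of weighted edges, which gives a sparse factorization $L=BB^T$.

For a multiset $G$ of edges, $\mathcal L(G)$ uses the multiplicities as weights, and $|G|$ is their sum. For positive semidefinite $Z$ we write $|f|_Z^2=b_f^TZb_f$.

### 2.3. Solvers, sketches, and partitions

We use three standard randomized tools. Each has a failure probability $\delta'$ that we may choose.

**Solvers** [21, 15]. Let $L$ be an SDD matrix with $m$ edges and null space $\mathbb S$. One can build a symmetric operator $S$ with $(1-\zeta)L^{-1}\preceq S\preceq(1+\zeta)L^{-1}$. Building or applying it costs $m$ times a polynomial in $\log(m\kappa(L)/(\zeta\delta'))$. If we know $c_1A\preceq L\preceq c_2A$, preconditioned Chebyshev iteration gives such an operator for $A^{-1}$. One application takes $O(\sqrt{c_2/c_1}\log(2/\zeta))$ products with $A$ and solves with $L$.

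**Sketches** [20, 6]. Let $Z=FF^T$, and let $g_1,\dots,g_k$ be standard Gaussian vectors, with $k=O(\epsilon^{-2}\log(n/\delta'))$. Map each node $u$ to $(u^TFg_j)_{j\le k}$. By Gaussian concentration, suitably normalized $\ell_1$ and $\ell_2$ distances between the images approximate every $|f|_Z$ within a factor $e^{\pm\epsilon}$. The mean of $g_j^TQg_j$ approximates the trace of a positive semidefinite $Q$ within the same factor.

**The matrix Chernoff bound** [22, Theorem 1.1]. Let $\Delta_i$ be independent, with $0\preceq\Delta_i\preceq\sigma L$ and $\sum_i\mathbb E\Delta_i\preceq\sigma L/16$. For $j\ge1$, we have $\sum_i\Delta_i\preceq j\sigma L$ except with probability $n2^{-j}$.

Every use of these tools draws fresh randomness, and the number of uses is capped in advance. We take $\delta'$ to be a sufficiently large constant power of $\delta\epsilon\alpha/(nt\beta)$. We analyze the execution in which each use is conditioned on its own success. This execution can be coupled to the real one so that they differ with probability at most $\delta/2$.

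The last tool is a form of random binning [18].

**Lemma 2.5.** *Given $\xi\colon V\to\mathbb R^k$ and $h>0$, in $O(kn\log n)$ operations we can draw a partition of $V$ in which $u$ and $v$ share a part with probability $\exp(-\|\xi(u)-\xi(v)\|_1/h)$.*

*Proof.* Sort the nodes by each coordinate. Cut each gap, of length $s$ say, independently with probability $1-e^{-s/h}$. Two nodes share a part if no cut separates them. ∎

## 3. Finding a sparse update without enumerating the edges

In this section the matrix $A$ plays no role. We are given maps $\xi,\omega\colon V\to\mathbb R^k$ with $k=\tilde O(1)$. For $f=(u,v)$ put
$$x_f=\|\xi(u)-\xi(v)\|_1,\qquad y_f=\|\omega(u)-\omega(v)\|_2 .$$
Think of $x_f^2$ as the cost of the edge and $y_f^2$ as its benefit.

**Lemma 3.1.** *Let $L$ be an SDD matrix with null space $\mathbb S$ and $\tilde O(n)$ edges. Suppose that the eigenvalues of $L$, and the numbers $y_f$, lie in known positive intervals whose endpoint ratios have logarithm $\tilde O(1)$. Let $0<\eta\le1$ with $1/\eta=\tilde O(1)$. In $\tilde O(n^{1+\rho})$ operations we can compute a random matrix $\Delta=\mathcal L(w')$ with these properties.*

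(a) *Every edge of $\Delta$ satisfies $x_f^2\le\gamma y_f^2$.*

(b) *$\Delta\preceq\eta L$.*

(c) *$\Delta$ has at most $\tilde O(1)\operatorname{tr}(L^{-1}\Delta)$ edges.*

(d) *If $w\ge0$ is supported on edges with $x_f\le e^{-\epsilon}y_f$, and $\mathcal L(w)\preceq L$, then*
$$\mathbb E\sum_fw'_fy_f^2\ \ge\ \frac1{\tilde O(1)}\sum_fw_fy_f^2 .$$

Only (a) will affect the ratio. The loss in (d) will affect the number of updates. The proof occupies the rest of this section.

### 3.1. Generating candidate edges

Cover the range of the $y_f$ by $J=\tilde O(1)$ intervals $[r,e^\epsilon r)$, and choose one left endpoint $r$ uniformly at random. Call an edge

- *wanted* if $x_f\le r\le y_f$, and
- *admissible* if $x_f^2\le\gamma y_f^2$ and $y_f^2\ge\rho r^2/3$.

Wanted edges are admissible. Admissibility of a given edge can be tested in $O(k)$ operations.

A *layer* is a random set of edges drawn as follows. Partition $V$ by Lemma 2.5, using $\xi$ and $1/h=2\rho\ln n/(3r)$. Draw a standard Gaussian $g\in\mathbb R^k$. The layer contains $(u,v)$ if $u$ and $v$ share a part and
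$$g^T\omega(u)-g^T\omega(v)\ge r\sqrt{\tfrac23\rho\ln n}.$$
Let $G$ be the multiset union of $N=\lceil c\,n^\rho\sqrt{\ln n}\rceil$ independent layers, where $c$ is a large absolute constant. Put $m_0=32Nn$. Let $\mathcal E$ be the event that $G$ has at most $m_0/2$ inadmissible members, counted with multiplicity.

**Lemma 3.2.** *For each wanted edge $f$, the probability that $f\in G$ and $\mathcal E$ holds is at least $1/4$.*

*Proof.* For $s\ge0$, the probability that a standard Gaussian exceeds $s$ is at most $e^{-s^2/2}$ and at least a constant times $e^{-s^2/2}/(1+s)$.

A wanted edge therefore belongs to a layer with probability $\Omega(n^{-2\rho/3}n^{-\rho/3}/\sqrt{\ln n})$. It belongs to $G$ with probability at least $1/2$.

An arbitrary edge belongs to a layer with probability at most $n^{-\theta}$, where
$$\theta=\rho\Big(\frac23\,\frac{x_f}r+\frac13\,\frac{r^2}{y_f^2}\Big)\ge\rho\Big(\frac{x_f^2}{y_f^2}\Big)^{1/3}$$
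by the inequality of arithmetic and geometric means. If $x_f^2>\gamma y_f^2$, this gives $\theta\ge1$. If $y_f^2<\rho r^2/3$, the second summand alone gives $\theta\ge1$. So $G$ has at most $4Nn$ inadmissible members in expectation. By Markov's inequality, $\mathcal E$ fails with probability at most $1/4$. ∎

We store $G$ implicitly. Within each part of each layer, sort the nodes by $g^T\omega(u)$. The out-neighbors of a node then form a prefix of its part, and its in-neighbors form a suffix. Using prefix sums, we can do each of the following in $\tilde O(Nn)$ operations:

- compute $|G|$;
- multiply a vector by $\mathcal L(G)$;
- draw $n$ uniform samples from $G$;
- delete all edges whose ends are separated by a given partition of $V$.

The last operation refines the parts of each layer and preserves the representation.

To *clean* a multiset, do nothing if it has more than $m_0$ members. Otherwise list its members and delete the inadmissible ones. All the operations above have the same cost bound on such a list. If $\mathcal E$ holds, then after cleaning any submultiset of $G$, at least half of the remaining members are admissible.

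### 3.2. Pruning the candidates by random partitions

A uniformly weighted copy of $G$ may have to be scaled down greatly to fit under $L$. We now pass to a submultiset that can carry nearly as much weight as any weighting of the admissible members.

Let $L=BB^T$, let $S$ be a solver for $L$ with $\zeta=1/10$, and put $C=SB/0.9$. Then
$$L^{-1}\preceq CC^T\preceq2L^{-1},\qquad C^TLC\preceq2I.$$
Let $q$ be the smallest odd integer that is at least $\max(3,\log_2n)$. For a multiset $G'$ define
$$M_{G'}=C^T\mathcal L(G')C,\qquad T(G')=\operatorname{tr}M_{G'}^q,\qquad\mu(G')=\frac{|G'|}{T(G')^{1/q}},$$
with $\mu(\emptyset)=0$.

Let $G_0$ be $G$ after cleaning. If $G_i$ is empty, so is $G_{i+1}$. Otherwise write $M=M_{G_i}$, $T=T(G_i)$, and $Z=CM^{q-1}C^T$, and form $G_{i+1}$ in three steps.

1. Sketch the factor $CM^{(q-1)/2}$ of $Z$ to get $\ell_1$ distances $z_f$ with $|f|_Z\le z_f\le2|f|_Z$. Also compute an estimate $\hat T\in[T/2,T]$.
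2. Partition $V$ by Lemma 2.5, using this sketch and $h^2=\hat T/(2|G_i|)$. Delete the separated edges.
3. Clean the result.

A round costs $\tilde O(Nn)$ operations. Choose an integer $R=\tilde O(1)$ with $R\ge1+q\log_2(16n^2N\kappa(L))$.

**Lemma 3.3.** *Fix $G$ and weights $w\ge0$ with $\mathcal L(w)\preceq L$. Let $W$ be the total weight of the distinct admissible edges in $G$. If $i$ is uniform in $\{0,\dots,R-1\}$, then*
$$\mathbb E\,\mu(G_i)\ge\frac W{256R^2}.$$

*Proof.* We first show that the multiset becomes empty. Suppose $0\preceq M'\preceq M$, and let $s$ be a unit eigenvector of $M'$ with eigenvalue $\lambda$. Jensen's inequality gives $s^TM^{q-1}s\ge(s^TMs)^{q-1}\ge\lambda^{q-1}$. Summing over an eigenbasis gives $\operatorname{tr}M'^q\le\operatorname{tr}(M'M^{q-1})$. Hence
$$T(G_{i+1})\le\sum_{f\in G_{i+1}}|f|_Z^2 .$$
An edge survives step 2 with probability $e^{-z_f/h}$, and $z^2e^{-z/h}\le h^2$ for all $z\ge0$. Therefore
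$$\mathbb E[T(G_{i+1})\mid G_i]\le|G_i|h^2\le T(G_i)/2.$$

The numbers $\|C^Tb_f\|^2$ are within a factor $4\kappa(L)$ of each other. If $a$ is the smallest, then $T(G_0)\le(16n^2N\kappa(L)a)^q$, while every nonempty multiset has $T\ge a^q$. By Markov's inequality, $G_R$ is empty with probability at least $1/2$. Admissible edges are deleted only in step 2, so the expected total weight of admissible edges deleted there is at least $W/2$.

We next bound the weight deleted in one round. The matrix $M$ has rank at most $n$, so Hölder's inequality gives $\operatorname{tr}M^{q-1}\le n^{1/q}T^{1-1/q}\le2T^{1-1/q}$. Thus
$$\sum_fw_fz_f^2\le4\operatorname{tr}(LZ)\le8\operatorname{tr}M^{q-1}\le16\,T^{1-1/q}.$$
An edge is separated with probability at most $z_f/h$, and $h^2\ge T/(4|G_i|)$. By the Cauchy–Schwarz inequality, the expected admissible weight deleted in this round, given $G_i$, is at most
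$$\sqrt W\Big(\sum_fw_fz_f^2/h^2\Big)^{1/2}\le8\sqrt{W\mu(G_i)}.$$

Combining the two bounds gives $W/2\le8\sqrt W\sum_{i<R}\mathbb E\sqrt{\mu(G_i)}$. The lemma follows from Jensen's inequality. ∎

### 3.3. Sampling the update

Choose $i$ as in Lemma 3.3. If $G_i$ is empty, return $\Delta=0$.

Otherwise put $\Lambda=(2\hat T)^{1/q}$, where $\hat T\in[T(G_i)/2,T(G_i)]$. Then $\|M_{G_i}\|\le\Lambda\le2T(G_i)^{1/q}$, and so
$$\mathcal L(G_i)\preceq\Lambda L,\qquad|G_i|/\Lambda\ge\mu(G_i)/2.$$

A sketch of $C$ gives access to numbers $\ell_f$ with $b_f^TL^{-1}b_f\le\ell_f\le4b_f^TL^{-1}b_f$. Their sum over $G_i$ is at most $4n\Lambda$. Hence at most a quarter of the members of $G_i$ have $\ell_f>\bar\ell$, where $\bar\ell=16n\Lambda/|G_i|$. Call a member *eligible* if it is admissible and $\ell_f\le\bar\ell$.

Put $j=\lceil\log_2(n/\delta')\rceil$ and $\sigma=\eta/(j+1)$. Draw $n$ independent uniform members of $G_i$. Keep each eligible draw $f$ with probability $\ell_f/\bar\ell$, and give it weight $\sigma/\ell_f$. The kept edges form $\Delta$.

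*Proof of Lemma 3.1.* The cost is $\tilde O(Nn)=\tilde O(n^{1+\rho})$. Property (a) holds because only admissible edges are kept. Each kept edge contributes at least $\sigma/4$ to $\operatorname{tr}(L^{-1}\Delta)$, which gives (c).

Each eligible member receives expected weight
$$\frac{n\sigma}{|G_i|\bar\ell}=\frac\sigma{16\Lambda}.$$
Thus $\mathbb E\Delta\preceq\sigma L/16$. Each draw contributes a matrix bounded by $\sigma L$, so the Chernoff bound gives (b) except with probability $\delta'$.

By our convention we condition on (b), and we must check the effect on (d). Whatever the outcome of one draw, the others sum to at most $j\sigma L$ with probability at least $1/2$, and then (b) holds. Conditioning on (b) therefore at most halves the expected benefit of each draw.

If $\mathcal E$ holds, at least $|G_i|/4$ members are eligible, and each has $y_f^2\ge\rho r^2/3$. Given $G_i$, the expected value of $\sum_fw'_fy_f^2$ is then at least
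$$\frac12\cdot\frac{|G_i|}4\cdot\frac\sigma{16\Lambda}\cdot\frac{\rho r^2}3\ge\frac{\sigma\rho r^2}{768}\,\mu(G_i).$$

Let $w$ be as in (d), and let $W_r$ be its total weight on the edges wanted at scale $r$. Lemmas 3.2 and 3.3 give
$$\mathbb E\sum_fw'_fy_f^2\ge\frac{\sigma\rho}{768\cdot1024\,R^2J}\sum_rr^2W_r.$$
An edge in the support of $w$ is wanted at the scale $r$ with $r\le y_f<e^\epsilon r$. Hence $\sum_rr^2W_r\ge e^{-2\epsilon}\sum_fw_fy_f^2$. Since $1/\rho\le\ln n$, property (d) follows. ∎

## 4. Assembling the updates into an approximation

Until the proof of Theorem 2.2 we assume $\epsilon\le1/100$. Let $p$ be the smallest even integer with $p\ge\epsilon^{-1}\ln n$, and let $\eta=\epsilon/(p+1)$.

### 4.1. Tracking the extreme eigenvalues

For $L$ with null space $\mathbb S$, let $H=L^{-1/2}AL^{-1/2}$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $H^{-1}$, which are those of $A^{-1}L$. Define
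$$\phi(L)=(\operatorname{tr}H^p)^{-1/p},\qquad\psi(L)=(\operatorname{tr}H^{-p})^{1/p}.$$
Then $\phi\le\lambda_{\min}$ and $\lambda_{\max}\le\psi\le e^\epsilon\lambda_{\max}$. The normalized gradients of $\psi$ and $\phi$ are
$$X=\frac{L^{-1/2}H^{-p}L^{-1/2}}{\operatorname{tr}H^{1-p}},\qquad Y=\frac{L^{-1/2}H^{p}L^{-1/2}}{\operatorname{tr}H^{p+1}}.$$
They satisfy $\operatorname{tr}(AX)=\operatorname{tr}(AY)=1$.

**Lemma 4.1.** *If $0\preceq\Delta\preceq\eta L$, then*
$$\phi(L+\Delta)\ge\phi(L)+e^{-2\epsilon}\operatorname{tr}(Y\Delta),\qquad\psi(L+\Delta)\le\psi(L)+e^{2\epsilon}\operatorname{tr}(X\Delta).$$

*Proof.* Let $D=L^{-1/2}\Delta L^{-1/2}$. The Lieb–Thirring inequality [17] states that $\operatorname{tr}(PQ)^p\le\operatorname{tr}(P^pQ^p)$ for positive semidefinite $P$ and $Q$. For $s\in[0,\eta]$ we have $(1+s)^{-p}\le1-pe^{-\epsilon}s$ and $(1+s)^p\le1+pe^\epsilon s$. Therefore
$$\phi(L+\Delta)^{-p}=\operatorname{tr}\big(H(I+D)^{-1}\big)^p\le\operatorname{tr}H^p-pe^{-\epsilon}\operatorname{tr}(H^pD),$$
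$$\psi(L+\Delta)^{p}=\operatorname{tr}\big(H^{-1}(I+D)\big)^p\le\operatorname{tr}H^{-p}+pe^{\epsilon}\operatorname{tr}(H^{-p}D).$$
Since $s^{-1/p}$ is convex and decreasing, and $s^{1/p}$ is concave and increasing,
$$\phi(L+\Delta)-\phi(L)\ge\frac{e^{-\epsilon}\operatorname{tr}(H^pD)}{(\operatorname{tr}H^p)^{1+1/p}},\qquad\psi(L+\Delta)-\psi(L)\le\frac{e^{\epsilon}\operatorname{tr}(H^{-p}D)}{(\operatorname{tr}H^{-p})^{1-1/p}}.$$
The power-mean inequality gives
$$\operatorname{tr}H^{p+1}\ge n^{-1/p}(\operatorname{tr}H^p)^{1+1/p},\qquad\operatorname{tr}H^{1-p}\le n^{1/p}(\operatorname{tr}H^{-p})^{1-1/p}.$$
Finally, $n^{1/p}\le e^\epsilon$. ∎

### 4.2. Computing costs and benefits

**Lemma 4.2.** *Suppose that $L$ is an SDD matrix with $\tilde O(n)$ edges and $\frac\epsilon4A\preceq L\preceq2\gamma tA$. With $\tilde O(\sqrt t)$ products with $A$ and $\tilde O(\sqrt t\,n)$ other operations, we can compute a number $\hat\lambda\in[e^{-2\epsilon}\lambda_{\min},\lambda_{\min}]$ and maps $\xi,\omega$ as in section 3 such that, for all edges,*
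$$e^{-6\epsilon}|f|_X^2\le t\,x_f^2\le e^{-4\epsilon}|f|_X^2,\qquad e^{-\epsilon}|f|_Y^2\le y_f^2\le e^\epsilon|f|_Y^2. \tag{4.1}$$
*The numbers $y_f$ satisfy the range assumption of Lemma 3.1.*

*Proof.* Let $L=BB^T$ and $U=L^{-1/2}B$, so that $UU^T$ is the identity on $\mathbb S^\perp$. The numerators of $X$ and $Y$ have the form $FF^T$ with, respectively,
$$F=(A^{-1}L)^{p/2}L^{-1}B=L^{-1/2}H^{-p/2}U,\qquad F=(L^{-1}A)^{p/2}L^{-1}B=L^{-1/2}H^{p/2}U.$$
In each case the denominator is $\operatorname{tr}(F^TAF)$.

We have $\kappa(H)\le K=8\gamma t/\epsilon=\tilde O(t)$. Replace $A^{-1}$ and $L^{-1}$ by solvers of accuracy $\zeta=\epsilon K^{-p}/(100p)$. Then $\log(1/\zeta)=\tilde O(1)$, so the resulting operator $\tilde F$ and its transpose can be applied within the stated cost.

The replacement turns $Q=H^{\pm p/2}$ into a product $\tilde Q$ of $p/2+1$ factors. Each differs from its exact value, which is $H^{\pm1}$ or $I$, by at most $\zeta$ times the norm of that value. Thus
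$$\|\tilde Q-Q\|\le2p\zeta\|Q\|\le\frac\epsilon{50}\,\sigma_{\min}(Q).$$
It follows that $\|\tilde F^Ts\|$ is within a factor $1\pm\epsilon/50$ of $\|F^Ts\|$ for every vector $s$.

Sketches of accuracy $\epsilon/50$ now estimate the edge lengths and both denominators. Rescaling them gives (4.1). They also give a number in $[\operatorname{tr}H^{p+1},e^\epsilon\operatorname{tr}H^{p+1}]$, and we let $\hat\lambda$ be this number raised to the power $-1/(p+1)$.

The eigenvalues of $H$ and $L$ lie in known intervals. These bound the eigenvalues of $Y$, and hence the $y_f$, by an interval whose endpoint ratio has logarithm $O(p\log K+\log(n\beta/\alpha))$. ∎

### 4.3. Improving a given approximation

**Lemma 4.3.** *Suppose we have an SDD matrix $L_0$ with $\tilde O(n)$ edges and $A\preceq L_0\preceq4\gamma tA$. Within the cost in part 1 of Theorem 2.2, we can either give up or return an SDD matrix $L$ with*
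$$A\preceq L\preceq e^{14\epsilon}\gamma tA.$$
*It has at most $\tilde O(n)$ more edges than $L_0$. If $\kappa_*\le t$, the probability of giving up is at most $\delta'$.*

*Proof.* Start with $L=\frac\epsilon4L_0$ and repeat the following steps.

1. Compute $\hat\lambda$, $\xi$, and $\omega$ by Lemma 4.2.
2. If $\hat\lambda\ge1$, return $L/\hat\lambda$.
3. Otherwise compute $\Delta$ by Lemma 3.1 and add it to $L$.

We give up after a number of updates, specified below, that is $\tilde O(t)$. We show by induction that the hypotheses of both lemmas continue to hold.

*Quality.* By Lemma 3.1(a) and (4.1), every added edge has $|f|_X^2\le e^{7\epsilon}\gamma t\,|f|_Y^2$. By Lemma 4.1, an update therefore raises $\psi$ by at most $e^{11\epsilon}\gamma t$ times the rise in $\phi$. Initially $\psi\le\epsilon e^\epsilon\gamma t$. So at all times
$$\lambda_{\max}\le\psi\le\gamma t\,(\epsilon e^\epsilon+e^{11\epsilon}\phi). \tag{4.2}$$

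An update is made only when $\lambda_{\min}<e^{2\epsilon}$, and afterwards $\phi\le\lambda_{\min}\le e^{3\epsilon}$. Thus (4.2) keeps $L\preceq2\gamma tA$. Since $L$ only grows, $L\succeq\frac\epsilon4A$ also persists.

At termination, $1\le\hat\lambda\le\lambda_{\min}$ and $\phi\le e^{2\epsilon}\hat\lambda$. Hence $L/\hat\lambda\succeq A$, and
$$\lambda_{\max}/\hat\lambda\le\gamma t(\epsilon e^\epsilon+e^{13\epsilon})\le e^{14\epsilon}\gamma t.$$

*Sparsity.* We use the determinant argument of online row sampling [8]. Since $\Delta\preceq L$, an update raises $\ln\det L$ by at least $\frac12\operatorname{tr}(L^{-1}\Delta)$. The total rise is at most $n\ln(8\gamma t/\epsilon)$. By Lemma 3.1(c), all updates together add $\tilde O(n)$ edges.

*Progress.* Suppose that $A\preceq\mathcal L(w^*)\preceq tA$. Because $\operatorname{tr}(AX)=\operatorname{tr}(AY)=1$,
$$\sum_fw_f^*|f|_X^2\le t,\qquad\sum_fw^*_fy_f^2\ge e^{-\epsilon}.$$
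An edge with $x_f>e^{-\epsilon}y_f$ has $y_f^2\le e^{-2\epsilon}|f|_X^2/t$. Such edges contribute at most $e^{-2\epsilon}$ to the second sum, so the other edges contribute at least $e^{-\epsilon}-e^{-2\epsilon}\ge\epsilon/2$.

Let $w$ be the restriction of $\frac\epsilon{4t}w^*$ to these other edges. Then $\mathcal L(w)\preceq\frac\epsilon4A\preceq L$ and $\sum_fw_fy_f^2\ge\epsilon^2/(8t)$. By Lemma 3.1(d), (4.1), and Lemma 4.1, every update raises $\phi$ in conditional expectation by at least $1/T_0$, for an explicit integer $T_0=\tilde O(t)$.

The value of $\phi$ is positive, never decreases, and is at most $2$ after every update. From any state, the expected number of further updates is therefore at most $2T_0$. Each block of $4T_0$ updates ends the loop with probability at least $1/2$. We give up after $\lceil\log_2(1/\delta')\rceil$ blocks and one more update.

Each of the $\tilde O(t)$ iterations costs $\tilde O(\sqrt t)$ products with $A$ and $\tilde O(\sqrt t\,n+n^{1+\rho})$ other operations. ∎

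### 4.4. Removing the need for an initial approximation

*Proof of Theorem 2.2.* Let $L_\circ$ be the identity if $A$ is nonsingular, and the Laplacian of a star otherwise. Its eigenvalues on $\mathbb S^\perp$ lie in $[1,n]$.

For $0<s\le\beta$ put $A_s=A+sL_\circ$. Its eigenvalues lie in $[\alpha,(n+1)\beta]$. If $A\preceq L^*\preceq tA$, then $A_s\preceq L^*+sL_\circ\preceq tA_s$. Hence $\kappa_*(A_s)\le\kappa_*(A)$.

Apply Lemma 4.3 to $A_s$ for $s=\beta,\beta/2,\beta/4,\dots$, ending at the first $s\le\epsilon\alpha/n$. The first call can use $L_0=2\beta L_\circ$. The output of each call is a valid input to the next, because $e^{14\epsilon}\le2$ and $A_{s/2}\preceq A_s\preceq2A_{s/2}$. There are $\tilde O(1)$ calls, so the number of edges remains $\tilde O(n)$.

If some call gives up, we report that $\kappa_*>t$. Otherwise the last matrix satisfies $A\preceq A_s\preceq e^\epsilon A$, and the last output satisfies $A\preceq L\preceq e^{15\epsilon}\gamma tA$. Running the procedure with $\epsilon/100$ in place of $\epsilon$ proves part 1.

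For part 2, run part 1 with accuracy $\epsilon/3$ for $t=(1+\epsilon/3)^j$, $j=0,1,\dots$, until it returns a matrix. Since $\kappa_*\le\beta/\alpha$, there are $\tilde O(1)$ runs, and we divide $\delta$ among them. The last $t$ is at most $(1+\epsilon/3)\kappa_*$. Take $\hat\kappa=(1+\epsilon/3)\gamma t$ and use $(1+\epsilon/3)^2\le1+\epsilon$. ∎

## 5. A conditional lower bound on the complexity

We now show that a nearly optimal approximation must reveal close pairs in a point set. Apart from $A$, $L$, $n$, and the condition numbers, notation in this section is local.

### 5.1. From geometric matchings to approximations

Let $z_1,\dots,z_{2m}\in\mathbb R^d$ be points, half of them red and half blue, where $d\ge2$ is a power of two. Assume that they sum to zero and have mean squared norm $\sigma^2>0$. Let $c$ be the smallest mean squared length of a red–blue perfect matching. Note that $c\le4\sigma^2$.

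Let $\Gamma$ be the family of the $2d^2$ matrices $\pm S^jD_i$. Here $S$ is the cyclic shift, and $D_i$ has the $i$th row of a Hadamard matrix on its diagonal. Averaging over $i$ removes off-diagonal entries, and averaging over $j$ equalizes the diagonal. So for every $d$-by-$d$ matrix $Q$,
$$\sum_{g\in\Gamma}g=0,\qquad\frac1{|\Gamma|}\sum_{g\in\Gamma}gQg^T=\frac{\operatorname{tr}Q}d\,I. \tag{5.1}$$

Our matrix has order $n=2m|\Gamma|$ and is indexed by pairs $(u,g)$. The indices with the same $g$ form a *copy* of the point set. Let $\Xi$ have rows $(gz_u)^T$, and let $\chi$ be $1$ on red indices and $-1$ on blue ones. By (5.1), $\Xi^T\Xi=(n\sigma^2/d)I$.

Let $P$ be the orthogonal projector onto the vectors with zero sum. Define three more orthogonal projectors:

- $\Pi_1$, onto the range of $\Xi$;
- $\Pi_2$, onto the span of $\chi$;
- $\Pi_3$, onto the zero-sum vectors that are constant on each copy.

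The vector $\chi$ and the columns of $\Xi$ sum to zero on each copy, and $\chi^T\Xi=0$ by (5.1). The three ranges are therefore mutually orthogonal. Put $\Pi_0=P-\Pi_1-\Pi_2-\Pi_3$ and, for $0<\eta\le1/20$,
$$A=\Pi_0+\eta\,\Pi_1+\frac2\eta\,\Pi_2+\eta^2\,\Pi_3. \tag{5.2}$$

**Lemma 5.1.** *Let $L$ be an SDD matrix with $\kappa(A,L)\le\gamma\kappa_*(A)$, where $\gamma\le1/(10\eta)$. There is a probability distribution on red–blue pairs $(u,v)$ with the following properties.*

(a) *For each pair in its support, $L$ has a nonzero in position $((u,g),(v,g))$ for some $g$.*

(b) *The mean of $\|z_u-z_v\|^2$ is at most $\gamma(c+6\eta\sigma^2)/(1-5\gamma\eta)$.*

(c) *Each point belongs to the random pair with probability at most $20\gamma/(\eta^2m)$.*

*Proof.* We first bound $\kappa_*(A)$. Let $L_M$ be the Laplacian of an optimal matching, repeated in every copy. Then $\|L_M\|=2$, $L_M\chi=2\chi$, and $L_M\Pi_3=0$. By (5.1), $\Pi_1L_M\Pi_1=\lambda\Pi_1$ with $\lambda=c/(2\sigma^2)$. Consider
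$$L^*=L_M+\eta(P-\Pi_3)+\eta^3\Pi_3=L_M+(\eta-\eta^3)(P-\Pi_3)+\eta^3P.$$
This is a Laplacian, because $P$ is the Laplacian of a weighted clique and $P-\Pi_3$ is that of a union of weighted cliques.

Since $L_M\succeq2\Pi_2$, we have $L^*\succeq\eta A$. Also $L^*-L_M\preceq A$, and
$$\|L_M^{1/2}A^{-1}L_M^{1/2}\|\le\frac1\eta\|L_M^{1/2}\Pi_1L_M^{1/2}\|+\|L_M\|=\frac\lambda\eta+2.$$
Therefore
$$\kappa_*(A)\le\frac{\lambda+3\eta}{\eta^2}=\frac{c+6\eta\sigma^2}{2\eta^2\sigma^2}\le\frac5{\eta^2}. \tag{5.3}$$

Now consider $L$, and write $\kappa=\kappa(A,L)$. The null space of $L$ consists of the constant vectors, so $L$ is a Laplacian. Let $W$ be the total weight of its red–blue edges. We have $\chi^TL\chi=4W$ and $\chi^TA\chi=2n/\eta$. The smallest eigenvalue of $A^{-1}L$ is thus at most $2\eta W/n$, and
$$L\preceq\frac{2\eta\kappa W}n\,A. \tag{5.4}$$
We use (5.4) three times, together with (5.3).

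First, the weighted sum of squared edge lengths is
$$\operatorname{tr}(\Xi^TL\Xi)\le2\eta^2\sigma^2\kappa W\le\gamma(c+6\eta\sigma^2)W.$$

Second, let $W'$ be the total weight of edges that join different copies. Then $W'/m=\operatorname{tr}(\Pi_3L)\le\eta^3\kappa W/m$. So $W'\le5\gamma\eta W\le W/2$.

Third, each diagonal entry of $L$ is at most $4\kappa W/n$. The copies of one point therefore have total weighted degree at most $2\kappa W/m\le10\gamma W/(\eta^2m)$.

Choose a red–blue edge that lies within a copy, with probability proportional to its weight. These edges have total weight at least $(1-5\gamma\eta)W\ge W/2$. The three estimates give (b) and (c), and (a) holds by construction. ∎

### 5.2. Making the matrix sparse

We use entrywise sampling, as in [2], in a form that preserves the null space.

**Lemma 5.2.** *Suppose $\|z_u\|^2\le8\sigma^2$ for all $u$. In time $m(d\eta^{-1}\log m)^{O(1)}$ we can construct a sparse matrix $\tilde A$ with the following properties, with probability at least $9/10$. It has the same null space as $A$, and its nonzero eigenvalues lie in $[\eta^2/2,4/\eta]$. Every approximation of $\tilde A$ with ratio $1+\eta/10$ is an approximation of $A$ with ratio $1+\eta$.*

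*Proof.* By (5.2), each off-diagonal entry of $A$ can be computed in $O(d)$ operations and has magnitude at most $a/n$, where $a=O(d^2/\eta)$. The rows sum to zero, so
$$A=\sum_{i<j}(-A_{ij})\,b_{ij}b_{ij}^T,$$
where $b_{ij}$ is the difference of the $i$th and $j$th unit vectors.

For a uniformly random pair, let $Z=-\binom n2A_{ij}b_{ij}b_{ij}^T$. Then $\mathbb EZ=A$, $\|Z\|\le na$, and $\|\mathbb EZ^2\|\le na^2$. By the matrix Bernstein inequality [22, Theorem 1.4], the mean $\tilde A$ of $O(na^2\eta^{-6}\log n)$ independent samples satisfies $\|\tilde A-A\|\le\eta^3/10$ with probability at least $9/10$.

Since $\tilde A$ annihilates the constant vector, it follows that $(1-\eta/10)A\preceq\tilde A\preceq(1+\eta/10)A$. Passing from $\tilde A$ to $A$ multiplies a ratio by at most $\kappa(A,\tilde A)^2$, and $(1+\eta/10)^3/(1-\eta/10)^2\le1+\eta$. ∎

### 5.3. From hitting sets to matchings

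*Proof of Theorem 2.4.* Suppose that such an algorithm exists. We may assume $\delta_0\le1$. Let $\mathcal A$ and $\mathcal B$ be lists of $N$ vectors in $\{0,1\}^{d_0}$, with $d_0=O(\log N)$. A *partner* of $a\in\mathcal A$ is a member of $\mathcal B$ orthogonal to it. We must decide whether every $a$ has a partner. We delete a vector from $\mathcal A$ only after finding a partner for it. Let $D=\lceil N^{\delta_1}\rceil$, for a small constant $\delta_1>0$ chosen below.

*Removing popular partners.* Sample $\lceil3(N/D)\ln N\rceil$ members of $\mathcal A$. Find the first partner of each by scanning $\mathcal B$, and answer no if one of them has none. Delete all members of $\mathcal A$ that are orthogonal to a partner so found. This takes $(N^2/D)\log^{O(1)}N$ time.

Any $b$ that is the first partner of at least $D$ vectors is found with probability at least $1-N^{-3}$. So with high probability, each $b$ is the first partner of fewer than $D$ remaining vectors. If the answer is yes and more than $N/D$ vectors remain, there are then at least $N/D^2$ disjoint orthogonal pairs.

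*Building the point set.* Let $m=2N$ and $d_1=d_0+3$. Form $m$ red and $m$ blue vectors in $\{0,1\}^{d_1}$ as follows.

- The red vectors are $(a,1,0,0)$ for the remaining $a\in\mathcal A$, padded with dummies $(0,0,1,1)$.
- The blue vectors are $(b,0,1,0)$ for $b\in\mathcal B$, padded with dummies $(0,1,0,1)$.

A red and a blue vector have inner product $1$ if either is a dummy. Otherwise their inner product is $a^Tb$.

Map a red vector $\hat a$ to the point $(\hat a,\mathbf 1-\hat a,0)$ and a blue vector $\hat b$ to $(-\hat b,0,\mathbf 1-\hat b)$. All points have squared norm $d_1$, and the squared red–blue distances are $2d_1+2\hat a^T\hat b$. Translate the points to have zero sum, and pad the dimension to a power of two $d=O(d_1)$. Then $\sigma^2\le d_1$ and $4\sigma^2\ge c\ge2d_1$. Hence $\|z_u\|^2\le4d_1\le8\sigma^2$, as Lemma 5.2 requires.

*Finding many partners.* Put $\theta=1/(2D^2)$ and $\eta=\theta/(100d_1)$. Suppose that the answer is yes and more than $N/D$ vectors remain. There are at least $\theta m$ disjoint orthogonal pairs. They extend to a perfect matching in which every other pair contains a dummy, because each color has at least $N$ dummies. Thus
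$$c\le2d_1+2-2\theta.$$

Construct $\tilde A$ by Lemma 5.2, and run the assumed algorithm on it with $\epsilon=\eta/10$, stopping it at its time bound. With probability at least $1/2$, its output satisfies Lemma 5.1 with $\gamma=1+\eta$. The mean squared length in that lemma is then at most
$$(1+20\eta)(c+6\eta d_1)\le c+100\eta d_1\le2d_1+2-\theta.$$

Orthogonal pairs have squared length $2d_1$, and all other pairs have squared length at least $2d_1+2$. So the orthogonal pairs have probability at least $\theta/2$. By Lemma 5.1(c), they involve at least
$$\frac\theta2\cdot\frac{\eta^2m}{40}\ge\eta^3N$$
distinct red points. We find these pairs by testing the nonzero positions of the output, and we delete their red members from $\mathcal A$.

If $O(\log N)$ independent attempts all fail to delete $\eta^3N$ vectors, we answer no. Otherwise we rebuild the point set and repeat, at most $\eta^{-3}$ times in all. When at most $N/D$ vectors remain, we check them by scanning $\mathcal B$. A yes answer is always correct, and a no answer is correct with high probability.

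*Cost.* In every call, $\operatorname{nnz}(\tilde A)\le N(D\log N)^{O(1)}$ and $\beta/(\alpha\epsilon)\le(D\log N)^{O(1)}$. The total time is
$$\big(N^2/D+N^{2-\delta_0}D^{c_1}\big)\log^{O(1)}N,$$
where $c_1$ depends only on $c_0$. Choose $\delta_1=\delta_0/(c_1+1)$. The time is then $O(N^{2-\delta_1/2})$, with an exponent that does not depend on the constant in $d_0=O(\log N)$. This contradicts the conjecture. ∎

## 6. Open problems

The upper and lower bounds leave a gap. Theorem 2.4 does not exclude a nearly linear algorithm for each fixed $\epsilon$ whose cost grows faster than any polynomial in $1/\epsilon$. Lemma 5.1 holds for every ratio $\gamma$, so a lower bound for finding many close pairs to within a constant factor would narrow this gap.

We also do not know the best trade-off between ratio and time. The exponent $\gamma^{-1/3}$ comes from the elementary layers of section 3.1. Better hashing would improve it, provided that the candidate edges can still be counted, sampled, multiplied, and partitioned implicitly.

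Finally, our analysis assumes exact arithmetic, and the hidden factors are large. We have not implemented the algorithm. Whether a simplified version can improve on element-by-element approximation for realistic meshes remains to be tested.
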